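# Reasoning About Triadic Laws: From Signed Networks to a Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of group polarization rest on laws about three agents, such as "the enemy of my enemy is my friend" or "two of my friends are never strangers". The modal logic PNL describes networks of friends and enemies, and its games and sequent systems are meant to accommodate such frame properties. We determine under which of these laws reasoning is decidable. There are seven connected signed triads, and so 128 ways of forbidding some of them. For static PNL with the global modality and without nominals, over possibly infinite networks, we prove that exactly two choices make validity undecidable: triadic closure for friends, and its mirror image for enemies. For these two, undecidability holds at modal depth two without the global modality, and no effective proof system is sound and complete for the finite networks. In the other 126 cases every satisfiable formula has a model of finite treewidth.

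## 1 Introduction

Many explanations of group polarization begin with three people. Balance theory holds that two friends of one agent should not be enemies, and derives from such local laws the division of a network into hostile camps [5, 9]. Granovetter's account of tightly knit groups begins with another law, *triadic closure*: two agents strongly tied to a third are themselves tied, strongly or weakly [13].

The modal logic PNL of Xiong and Ågotnes [27] is a language for networks in which two agents are friends, enemies or strangers. Pedersen, Smets and Ågotnes extended it to study polarization [26], and also studied triadic closure in a modal logic of strong and weak ties [25]. Freiman, Olarte, Pimentel and Fermüller [10] aimed at automated reasoning. They derived cut-free sequent systems for PNL from semantic games, keeping frame properties in separate rules so that they can be varied. Joinet and Olarte [17] give further rules of this kind.

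A complete calculus finds a proof whenever one exists, but the search need not stop otherwise. We ask for which triadic laws there is a decision procedure.

General results do not answer this question. Universal frame conditions can make modal reasoning undecidable [16], even with three variables [18]. Universal Horn conditions give decidability for one relation [23] but not for two [21], and decidability of elementary modal logics is itself undecidable [22]. These results concern frames that need not be symmetric. Moreover, triadic closure is not a Horn condition, since it demands a link without fixing its sign.

We settle the question for every set of forbidden *connected* triads, that is, for all combinations of laws of the form "a friend/enemy of my friend/enemy is never my friend/enemy/stranger". The language is static PNL with the global modality and without nominals, and networks may be infinite (Section 2). Of the 128 combinations, only triadic closure and its mirror image are undecidable. In particular, forbidding any further connected triad on top of triadic closure restores decidability.

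We first show that triadic closure can force a grid (Section 3). We then introduce a way of replacing a network by a simpler one while preserving truth (Section 4). We use it to obtain models of finite treewidth in all other cases (Section 5). Some of these cases, including plain PNL, need only ordinary unravelling. The difficult ones are those where laws force new links. They lead to Gallai colourings and to two classes of claw-free graphs.

## 2 Triadic Laws for PNL

This section fixes the language and the frame classes, and states the classification.

### 2.1 Networks and Kripke semantics

A *network* $M=(\mathsf A,c)$ is a nonempty set of agents with a colour $c(a,b)\in\{+,-,0\}$ for each unordered pair of distinct agents. The agents are then *friends*, *enemies* or *strangers*, respectively. Pairs coloured $+$ or $-$ are *links*. We write $\sigma$ for a sign and $\bar\sigma$ for its opposite.

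Let $R^-$ consist of the negative links, and let $R^+$ consist of the positive links and all pairs $(a,a)$. Networks are thus exactly the frames of the PNL-models in [10]. A network is *collectively connected* (cc) if it has no strangers.

For a colour $\gamma$, the *$\gamma$-graph* consists of the pairs of that colour, and we speak accordingly of $\gamma$-components and $\gamma$-cliques. Unqualified, connectivity and treewidth refer to the graph of all links. We write $M[X]$ for the subnetwork induced by $X$.

Formulas are given by
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\Diamond^+\phi\mid\Diamond^-\phi\mid[A]\phi .$$
Given a valuation, $\Diamond^\sigma\phi$ holds at $a$ if $\phi$ holds at an $R^\sigma$-successor of $a$, and $[A]\phi$ holds if $\phi$ holds everywhere. We put $\Box^\sigma=\neg\Diamond^\sigma\neg$. The nominal atoms $R^\pm(i,j)$ and the dynamic operators of [10] are not part of our language. All our frame classes are first-order, so we may assume that networks are countable.

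### 2.2 Laws and their classification

The *triad* of a triangle of three distinct agents is the multiset of its three colours. It is *connected* if at most one colour is $0$. The connected triads are

⟨+++⟩, ⟨++−⟩, ⟨+−−⟩, ⟨−−−⟩, ⟨++0⟩, ⟨+−0⟩, ⟨−−0⟩.

**Definition 1.** Let $F$ be a set of connected triads. An *$F$-network* is a network in which no triad of $F$ occurs. The set $F$ is *exceptional* if it is {⟨++0⟩} or {⟨−−0⟩}.

**Example 1.** Local balance forbids ⟨++−⟩ and ⟨−−−⟩, and local weak balance forbids ⟨++−⟩. Triadic closure forbids ⟨++0⟩. It corresponds to the axiom
$$\Diamond^+\Diamond^+p\to\Diamond^+p\vee\Diamond^-p .$$
If $+$ and $-$ are read as strong and weak ties, this is Granovetter's condition.

**Theorem 1.** *For a set $F$ of connected triads and the language above, the following are equivalent.*

1. *$F$ is not exceptional.*
2. *Every formula satisfiable in an $F$-network is satisfiable in an $F$-network of finite treewidth.*
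3. *Validity over all $F$-networks is decidable.*

The implication (3)⇒(1) is Theorem 2. The implication (1)⇒(2) follows from Lemma 1 and Theorem 3.

For (2)⇒(3) we use a theorem of Courcelle [8]: given a relational first-order sentence and a number $k$, one can decide whether the sentence has a countable model of treewidth at most $k$. Trying every $k$ on the standard translation of a formula, conjoined with the frame condition, makes satisfiability recursively enumerable. Unsatisfiability is recursively enumerable by the completeness of first-order logic.

## 3 From Triadic Closure to Tilings

Triadic closure lets a new link have either sign. A formula can exclude one sign between selected kinds of agents, and so make a relation transitive on selected triangles only. This suffices to close the squares of a grid. An additional layer of agents keeps the whole grid visible from one root, as in the spy-point method [2].

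**Theorem 2.** *Let $F$ be exceptional. Validity over all $F$-networks is undecidable, and validity over finite $F$-networks is not recursively enumerable. Both statements hold for formulas of modal depth two without $[A]$.*

*Proof.* Let $F=\{\langle\sigma\sigma0\rangle\}$ and write $x\sim y$ for $(x,y)\in R^\sigma$. In an $F$-network, $x\sim y\sim z$ implies $(x,z)\in R^+\cup R^-$.

A domino system is a finite set $T$ of tiles with horizontal and vertical compatibility relations. The systems that do not tile $\mathbb N^2$ are recursively inseparable from those that tile it periodically [1, 14]; see [4, Section 3.1].

An *address* is a pair $(u,l)\in\mathbb Z_4^2\times\{0,1\}$, and $l$ is its *layer*. Distinct addresses $(u,l)$ and $(u',l')$ are *close* if $u'-u\in\{-1,0,1\}^2$. Take variables $q_\alpha$ for the addresses and $t_d$ for the tiles. Let $\chi$ be the conjunction of:

- (a) $q_\alpha\to\Diamond^\sigma q_\beta$, for close $\alpha,\beta$;
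- (b) $q_\alpha\to\Box^{\bar\sigma}\neg q_\beta$, for close $\alpha,\beta$ that are not both in layer $0$;
- (c) $q_{u,1}\to\bigvee_{d\in T}t_d$, for all $u$;
- (d) $q_{u,1}\wedge t_d\to\Box^\sigma\neg(q_{u+(1,0),1}\wedge t_{d'})$, for horizontally incompatible $(d,d')$, and likewise with $(0,1)$ for vertically incompatible pairs.

With $o=(0,0)$, put
$$\phi=\Diamond^\sigma q_{o,0}\wedge\bigwedge_u\Box^{\bar\sigma}\neg q_{u,0}\wedge\Box^+\chi\wedge\Box^-\chi .$$

*A model gives a tiling.* Suppose $\phi$ holds at $r$. An *anchor at $u$* is an agent $y\sim r$ satisfying $q_{u,0}$. A *point at $u$* is an agent $x$ satisfying $q_{u,1}$ with $x\sim y$ for some anchor $y$ at $u$. All anchors and points satisfy $\chi$. Hence (b) gives:

(∗) If an anchor or point $x$ satisfies $q_\alpha$, an agent $z$ satisfies $q_\beta$, the addresses are as in (b), and $x\sim y\sim z$, then $x\sim z$.

Let $x$ be a point at $u$ with anchor $y$, and let $(u',1)$ be close to $(u,1)$. By (a) there are $x'\sim x$ satisfying $q_{u',1}$ and $y'\sim y$ satisfying $q_{u',0}$. Since $r\sim y\sim y'$, the second conjunct of $\phi$ gives $r\sim y'$. Applying (∗) twice gives $y\sim x'$ and then $y'\sim x'$. So $x$ is $\sim$-related to a point at $u'$.

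By (a) there is a point $x_{0,0}$ at $o$. We can therefore choose points $x_{i,j}$ at $(i,j)\bmod4$ with
$$x_{i,0}\sim x_{i+1,0},\qquad x_{0,j}\sim x_{0,j+1},\qquad x_{i,j}\sim x_{i+1,j+1}.$$
If $x_{i,j}$ is related to $x_{i+1,j}$ and $x_{i,j+1}$, then by (∗) both are related to $x_{i+1,j+1}$. By induction all horizontal and vertical neighbours are related. Now (c) and (d) give a tiling of $\mathbb N^2$.

*A periodic tiling gives a finite model.* Take a tiling of $\mathbb Z_n^2$ with $4\mid n$. The agents are a root $r$ and the elements of $\mathbb Z_n^2\times\{0,1\}$. Put $\sigma$-links from $r$ to all of layer $0$, and between distinct $(v,l),(v',l')$ with $v'-v\in\{-1,0,1\}^2$. Put a $\bar\sigma$-link on every other pair that has a common $\sigma$-neighbour. This is an $F$-network.

Let $(v,l)$ satisfy exactly the variables of its address $(v\bmod4,l)$ and of its tile, and let $r$ satisfy none. Only (b) needs checking. Suppose two agents with addresses as in (b) have a common $\sigma$-neighbour. That neighbour is not $r$, so their coordinates differ by at most $2$. Closeness excludes a difference of $\pm2$, so the two agents are $\sigma$-linked. Thus $\phi$ holds at $r$.

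By inseparability, satisfiability and finite satisfiability are undecidable. The latter is recursively enumerable, so its complement is not. ∎

Consequently no effective calculus derives exactly the formulas valid in finite networks with triadic closure.

## 4 Imitating Networks

We now replace formulas by a condition on labelled networks, and collect the constructions used later. Fix a set $F$ of connected triads.

### 4.1 Labels and adequacy

A *labelling* is a map $\lambda$ from the agents to a finite set $\Lambda$. The *view* of an agent $a$ is the set of pairs $(\sigma,\lambda(b))$ such that $ab$ is a link of sign $\sigma$. The *profile* of $a$ is its label together with its view.

**Definition 2.** A labelled $F$-network $N$ is an *imitation* of a labelled $F$-network $M$ if:

- (I1) the same labels occur in $N$ and $M$;
- (I2) for each link of $N$, there is a link of $M$ with the same sign and end labels;
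- (I3) for each agent $b$ of $N$, some agent of $M$ has the label of $b$ and a view contained in that of $b$.

Imitation is transitive, survives forgetting part of the labels, and depends on $M$ only through its set of profiles. The definition is symmetric in the two signs.

Suppose each label of $M$ occurs in some $F$-network satisfying (I2) and (I3). Then a finite disjoint union of these networks is an imitation, because $F$ contains only connected triads. In particular, connected components can be treated separately.

**Lemma 1.** *Fix a valuation on $M$ and label each agent by the set of subformulas of $\phi$ true at it. If $\phi$ holds somewhere in $M$, then $\phi$ is satisfiable in every imitation of $M$.*

*Proof.* In the imitation, make a variable true when it belongs to the label. By induction, a subformula holds at $b$ iff it belongs to $\lambda(b)$. The Boolean and global cases follow from (I1). So does the case where an agent is its own witness for $\Diamond^+$. For other witnesses, (I2) gives one direction and (I3) the other. ∎

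Below, "keep two" means keep all if there are fewer than two. The next lemma adapts the small-model construction for two-variable logic [12]. It is proved in Appendix A.

**Lemma 2.** *A labelled $F$-network $M$ using at most two of the three colours has a finite imitation whose colours and triads all occur in $M$.*

### 4.2 Modules

A *module* is a nonempty set $X$ of agents such that each agent outside $X$ sees all of $X$ in one colour. It is *proper* if it is not the whole network. The union of two intersecting modules, or of a chain of modules, is a module.

Disjoint modules are joined in a single colour. So a partition into modules has a *quotient*, which is isomorphic to an induced subnetwork.

**Lemma 3.** *Let a labelled $F$-network $M$ be partitioned into modules that have finite imitations. If the quotient has a finite imitation under every labelling, then $M$ has a finite imitation. If the quotient has an imitation of finite treewidth under every labelling, then $M$ has an imitation of finite treewidth.*

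*Proof.* The *type* of a part $X$ records the set of profiles of $M[X]$ and whether $M[X]$ is cc. There are finitely many types. Choose a finite imitation for each type, and by Lemma 2 choose it cc for the cc types. Label the quotient by types, take an imitation of it, and replace each vertex by a copy of the network chosen for its type. Conditions (I1)–(I3) follow from the same conditions for the quotient and the parts. The copies have bounded size, so finiteness and finite treewidth are preserved.

Triangles inside one copy, or meeting three copies, avoid $F$. Any other triangle has a triad $\langle\gamma\gamma\delta\rangle$, with $\delta$ inside a copy. If $\gamma=0$, this triad is not connected. Otherwise (I2) gives a part $X$ of the same type as that copy with a $\gamma$-link to the outside. The colour $\delta$ occurs in $X$, by (I2) if it is a sign and by our choice for cc types if it is $0$. So the triad occurs in $M$. ∎

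Gallai's theorem [11, 15] states that a finite network with at least two agents and no ⟨+−0⟩ has a partition into at least two modules whose quotient uses at most two colours. Call this a *Gallai partition*. We need the following infinite form, also proved in Appendix A.

**Lemma 4.** *Let $M$ have at least two agents and no ⟨+−0⟩. If every chain of proper modules has proper union, then $M$ has a Gallai partition.*

## 5 From Laws to Tree-like Models

This section proves the positive half of the classification.

**Theorem 3.** *If a set $F$ of connected triads is not exceptional, then every labelled $F$-network has an imitation of finite treewidth.*

The proof is divided into three propositions. Proposition 1 covers ⟨+−0⟩ ∈ $F$. Otherwise $F$ contains at most one of ⟨++0⟩ and ⟨−−0⟩, which up to exchanging signs is Proposition 2, or it contains both, which is Proposition 3.

### 5.1 Closing mixed paths

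**Proposition 1.** *If ⟨+−0⟩ ∈ $F$, then every labelled $F$-network $M$ has a finite imitation.*

*Proof.* Suppose first that ⟨++−⟩ ∈ $F$. Then every friend of an enemy is an enemy. Hence the $+$-components are modules without negative links, and their quotient has no positive links. Lemmas 2 and 3 apply. The case ⟨+−−⟩ ∈ $F$ is symmetric, so assume that $F$ contains neither triad.

The *content* of a set of agents consists of its labels and of the triples $(c(a,b),\lambda(a),\lambda(b))$ for its distinct members $a,b$. We use induction on the size of the content of $M$.

By Zorn's lemma, turn a maximal set of $0$-pairs into links, subject to remaining an $F$-network and satisfying (I2). The result imitates $M$ and has no larger content, so assume that it is $M$. By Lemma 2 we may also assume that all three colours occur.

Call a set *full* if it has the same content as $M$. Let $U_\sigma$ be the set of agents that are $\sigma$-linked to a full module not containing them. If $U_\sigma\ne\varnothing$, then $\langle\sigma\sigma\sigma\rangle$ and $\langle\sigma\sigma0\rangle$ occur in $M$. Therefore:

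(∗∗) If $U_\sigma\neq\varnothing$, then $F$ contains neither $\langle\sigma\sigma0\rangle$ nor any $0$-free triad containing $\sigma$.

We claim that $U_+\cap U_-=\varnothing$. Otherwise some agent is a friend of one full module and an enemy of another. These modules are disjoint, and since ⟨+−0⟩ is forbidden they are joined by a sign $\rho$. Then $U_\rho\neq\varnothing$, and any two labels, equal or not, occur at the ends of a $\rho$-link. By (∗∗) we could turn all $0$-pairs into $\rho$-links, contradicting maximality.

Let $W$ be the complement of $U=U_+\cup U_-$. Take $w\in W$ and $u\in U_\sigma$, with witnessing module $X$. Either $w\in X$ or $w$ is a stranger to $X$. In both cases $c(u,w)\in\{\sigma,0\}$.

Turn each $0$-pair meeting $U$ into a $\sigma$-link, where one of its ends lies in $U_\sigma$. This respects (I2), because full modules contain every label. Afterwards each member of $U_\sigma$ is $\sigma$-linked to all of $W$. So every changed triangle is of a kind allowed by (∗∗). By maximality nothing has changed. Thus $W$ is a module, and contracting it gives a cc quotient.

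By Lemmas 2 and 3, it remains to find a finite imitation of each connected component $C$ of $M[W]$. If $C$ is not full, use induction. Suppose that $C$ is full. A proper module of $M[C]$ is a module of $M$ to which some other agent of $C\subseteq W$ is linked, so it is not full. Contents are finite, so the union of a chain of such modules is not full either. Lemma 4 now gives a Gallai partition of $M[C]$. Its parts have finite imitations by induction, and Lemmas 2 and 3 finish the proof. ∎

### 5.2 Closing paths of at most one sign

**Proposition 2.** *Suppose $F$ contains neither ⟨+−0⟩ nor ⟨−−0⟩, and $F\neq$ {⟨++0⟩}. Then every labelled $F$-network $M$ has an imitation of finite treewidth.*

Let (I3⁺) be condition (I3) with views restricted to positive links. A *piece* is an $F$-network satisfying (I2) and (I3⁺) with respect to $M$.

For a labelled graph $H$, let $H^\bullet$ be the network with $+$ on edges, $-$ on pairs at distance exactly two, and $0$ elsewhere. It has no ⟨++0⟩. It has no ⟨−−−⟩ iff $H$ has no *spread triple*, meaning three vertices pairwise at distance two.

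A graph without spread triples has no *claw*, that is, no induced star with three leaves (cf. [19]). We first describe such graphs up to unravelling. The description resembles the strip decompositions of claw-free graphs [6], but does not use them.

**Definition 3.** Let a graph be partitioned into cliques that form the nodes of a tree with one distinguished edge. Suppose every edge of the graph lies within a clique or between adjacent cliques. The *parent* of a clique is its neighbour towards the distinguished edge, and the two ends of that edge are parents of each other. The other neighbours of a clique are its *children*.

For a vertex $y$, let $y^\uparrow$ and $y^\downarrow$ be its sets of neighbours in the parent and in the children of its clique. The graph is a *clique tree* if it has no claw and each $y^\downarrow$ lies in a single child.

A claw centred at $y$ would have one leaf in the parent, one in a child and one in the clique of $y$. So claw-freeness says that, for all $y,y'$ in one clique,
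$$y^\uparrow\subseteq y'^\uparrow\quad\text{or}\quad y^\downarrow\subseteq y'^\downarrow.\tag{1}$$

A clique tree has no spread triple. Vertices in two children of one clique have no common neighbour. So a spread triple would occupy a clique $K$, its parent and one child. A common neighbour of the two outer vertices would lie in $K$ and be the centre of a claw.

**Lemma 5.** *Let $G$ be a connected graph of diameter at least three without spread triples. There are a clique tree $H$ and a surjection $H\to G$ mapping each closed neighbourhood isomorphically onto the closed neighbourhood of the image vertex.*

*Proof.* A *step* is a pair $(P,K)$ of disjoint nonempty vertex sets such that:

- $K$ is a clique;
- each vertex of either set has a neighbour in the other;
- no vertex outside $P\cup K$ has neighbours in both sets.

Its *front* $D$ is the set of vertices outside $P\cup K$ with a neighbour in $K$. There are no edges between $P$ and $D$.

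No two vertices $z,z'\in D$ are at distance two. Suppose they are, and choose neighbours $y,y'\in K$ of $z,z'$ and a neighbour $x\in P$ of $y$. If $x$ is adjacent to $y'$, then $x,z,z'$ is spread. Otherwise $y'\ne y$, and claw-freeness at $y$ makes $y'$ adjacent to $z$. Any neighbour $x'\in P$ of $y'$ then gives the spread triple $x',z,z'$.

Hence the components of $G[D]$ are cliques, and no vertex has neighbours in two of them. For such a component $K'$, let $P'$ be the set of vertices of $K$ with a neighbour in $K'$. Then $(P',K')$ is a step. Indeed, a vertex outside $P'\cup K'$ with neighbours in both sets would lie in $P$ or in $D\setminus K'$, and neither has an edge to $K'$.

To start, take $v,z$ at distance three. Among the vertices at distance two from $v$, no two are at distance two, so they induce a disjoint union of cliques. Let $K$ be one of these cliques containing a neighbour of $z$, and let $P$ consist of the neighbours of $v$ that have a neighbour in $K$. This is a step with $z$ in its front. The previous paragraph gives a step $(K_0,K_1)$ in which both sets are cliques, so $(K_1,K_0)$ is a step too.

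Begin $H$ with copies of $K_0$ and $K_1$, joined as in $G$ and carrying these two steps. To each copy of a clique $K$ carrying a step $(P,K)$, attach a fresh copy of each component $K'$ of its front. Join it to $K$ as in $G$ and let it carry $(P',K')$. Repeat indefinitely.

The closed neighbourhood of $y\in K$ lies in $P\cup K$ and at most one $K'$, and these sets induce the same graph in $G$ and in $H$. So the projection is an isomorphism on closed neighbourhoods, and $H$ has no claw. The projection is onto because $G$ is connected. ∎

The cliques of $H$ may be infinite. The next lemma reduces them to bounded size.

**Lemma 6.** *Let $H$ be a labelled clique tree containing a label $s$, such that $H^\bullet$ satisfies (I2) and (I3⁺). Then there is such a clique tree in which the sizes of the cliques and their numbers of children are uniformly bounded.*

*Proof.* Condition (I2) for $H^\bullet$ concerns only the labels of induced stars with one or two leaves. So (I2) and claw-freeness pass to a new graph whenever each of its induced stars has a copy, with the same labels, in the old graph. We use this in three stages.

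*Stage 1: few children.* Mark a vertex labelled $s$. For a clique $K$ with children $K_j$, let $A_j$ be the set of vertices of $K$ with a neighbour in $K_j$. These sets are disjoint. Select at most $2|\Lambda|+1$ children so that their sets $A_j$ keep two vertices of each label of $\bigcup_jA_j$. Delete the other children, with their subtrees and their sets $A_j$. Do this at all cliques, using the extra choice to retain the marked vertex.

The remaining vertices of $K$ see the same labels in $K$ as before. If a vertex of $K$ is deleted here, then at least two sets $A_j$ are nonempty. By (1), vertices in different sets $A_j$ have equal neighbourhoods in the parent. So a vertex of the parent is adjacent to all or none of $\bigcup_jA_j$, and it loses no label either. Selected children lose no neighbours in $K$. Thus (I3⁺) is preserved.

*Stage 2: ordering.* By Zorn's lemma, add a maximal set of edges between adjacent cliques, subject to remaining a clique tree and satisfying (I2). Views only grow. Divide each clique into finitely many *strands*, according to the label of $y$ and the child containing $y^\downarrow$. Treat $y^\downarrow=\varnothing$ as a separate case.

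Let $y,y'$ lie in one strand, with $y^\uparrow=y'^\uparrow$ or $y^\downarrow=y'^\downarrow$. We claim that both equalities hold. The closed neighbourhoods of $y$ and $y'$ differ only within one adjacent clique $L$. Give both vertices the union of these neighbourhoods. No vertex gains a neighbour in a clique where it had none. An induced star containing both $y$ and $y'$ is just the edge $yy'$. An induced star containing exactly one of them contains at most one of its neighbours in $L$, so choosing $y$ or $y'$ suitably gives an old induced star. By maximality no edge was added, which proves the claim.

Applying (1) to both $(y,y')$ and $(y',y)$, we conclude that each strand is totally preordered by
$$y\le y'\quad\text{iff}\quad y^\uparrow\supseteq y'^\uparrow\ \text{ and }\ y^\downarrow\subseteq y'^\downarrow .$$

*Stage 3: keeping the two ends.* A strand need not have least or greatest elements, so we use limits. For each strand $C$, choose an ultrafilter $C^\uparrow$ on $C$ containing all sets $\{y:y\le y_0\}$, and an ultrafilter $C^\downarrow$ containing all sets $\{y:y\ge y_0\}$.

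These are the vertices of a new graph $H^*$. We count them as one vertex if $|C|=1$, and as two vertices otherwise. They inherit the label and the clique of $C$. Vertices in the same clique are adjacent. Vertices $u,v$ in adjacent cliques are adjacent iff every $U\in u$ is joined by an edge to every $V\in v$. The cliques of $H^*$ have bounded size, and each vertex has neighbours in at most one child.

Consider an induced star of $H^*$ with centre $u$ on a strand $C$ and leaves $v_1,\dots,v_k$. The leaves lie in different cliques. Choose $V_i\in v_i$ with no edges between different $V_i$. For each leaf outside the clique of $u$, the vertices of $C$ with a neighbour in $V_i$ form a member of $u$. Pick $y$ in the intersection of these members, and pick a neighbour of $y$ in each such $V_i$.

If there is a leaf $v_j$ in the clique of $u$ and $k\ge2$, then $y\notin V_j$, since $y$ has a neighbour in another $V_i$. Any vertex of $V_j$ completes the star. If $k=1$ and the leaf is in the clique of $u$, our counting convention supplies two distinct old vertices. So every induced star of $H^*$ has a copy in $H$.

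It remains to check (I3⁺). Let $u$ lie on $C$. The adjacent cliques contain finitely many strands, so there is $U\in u$ all of whose members have neighbours in the same ones. Let $C'$ be one of these.

Suppose the clique of $C$ is the parent of the clique of $C'$, and let $V\in C'^\uparrow$. For every $z\in C'$ there is $z'\in V$ with $z'\le z$. So every member of $U$ has a neighbour in $V$, and $u$ is adjacent to $C'^\uparrow$. Otherwise the clique of $C$ is a child of the clique of $C'$, and the same argument makes $u$ adjacent to $C'^\downarrow$. Within its own clique, $u$ also sees every label seen by a vertex $y\in U$. Hence $u$ sees all labels that $y$ sees, and (I3⁺) follows. ∎

*Proof of Proposition 2.* It suffices to find, for each label $s$ of $M$, a piece of finite treewidth containing $s$. Indeed, start with the disjoint union of these pieces. For each agent, take the agent of $M$ given by (I3⁺). For each $(-,t)$ in the view of the latter, attach a fresh copy of the piece for $t$ by one negative link to an agent labelled $t$. Repeat indefinitely. The new links are bridges, so the only new connected triads are ⟨+−0⟩ and ⟨−−0⟩. The result is an imitation of finite treewidth.

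Let $G$ be a component of the $+$-graph containing an agent labelled $s$. Let $T$ be the tree of non-backtracking walks from that agent, pruned so that each node keeps one child of each available label. If ⟨++0⟩ ∉ $F$, then $T$, with all edges positive, is a piece.

Now let ⟨++0⟩ ∈ $F$, so that agents at distance two in $G$ are enemies. If $G$ has diameter at most two, then $M[G]$ is cc and Lemma 2 gives a finite piece.

If $G$ has no triangle, the endpoint map sends links of $T^\bullet$ to links of $M$ of the same sign. So every $0$-free triad of $T^\bullet$ occurs in $M$, and $T^\bullet$ is a piece. It has finite treewidth because $T$ has bounded degree.

Finally, let $G$ have a triangle and diameter at least three. Then ⟨+++⟩ and ⟨++−⟩ occur in $M$. So does ⟨+−−⟩, by the following argument (cf. [24]). If it did not occur, then for each triangle $xyz$ of $G$, every other neighbour of $x$ would be adjacent to $y$ or $z$. By connectivity, every edge would lie in a triangle. Take a shortest path of length three and a triangle on its middle edge. The third vertex of that triangle would be adjacent to both ends of the path, a contradiction.

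Since $F\neq$ {⟨++0⟩}, it follows that $F=$ {⟨++0⟩, ⟨−−−⟩}. So $G$ has no spread triple. Take $H$ from Lemma 5 and pull back the labels. Then $H^\bullet$ satisfies (I2) and (I3⁺). Lemma 6 gives a clique tree $H^*$ for which $(H^*)^\bullet$ is a piece containing $s$. Taking each clique together with its adjacent cliques as a bag shows that this piece has finite treewidth. ∎

### 5.3 Closing paths of both signs

**Proposition 3.** *Suppose $F$ contains ⟨++0⟩ and ⟨−−0⟩ but not ⟨+−0⟩. Then every labelled $F$-network $M$ has an imitation of finite treewidth.*

We keep these assumptions on $F$ until the proposition is proved. They give:

(†) If two strangers are linked to the same agent, then the two links have opposite signs.

Graphs admitting such a colouring are called *elementary* [7], and the finite ones were described by Maffray and Reed [20]; see also [3]. Lemma 8 below recovers much of their picture. We argue directly, because we need the signs and must allow infinite networks.

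A *double clique* is a network formed by two disjoint $\bar\sigma$-cliques, its *sides*, with only the colours $\sigma$ and $0$ between them.

**Lemma 7.** *Let a labelled $F$-network be a double clique. By adding $\sigma$-links between its sides and deleting agents, one obtains an imitation whose size is bounded in terms of $|\Lambda|$. No remaining agent loses part of its view, and each side keeps two agents of each of its labels.*

*Proof.* If the $\sigma$-links form a matching, keep two links for each ordered pair of end labels, and two unmatched agents for each side and label.

Otherwise $\langle\sigma\sigma\bar\sigma\rangle$ already occurs. Add a $\sigma$-link wherever an existing one has the same labels on the same sides. Then keep two agents for each side and label. The only connected triad that can be new is ⟨+−0⟩. ∎

**Lemma 8.** *If both the link graph and the $0$-graph of $M$ are connected, then $M$ has an imitation of finite treewidth.*

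*Proof.* Assume that $M$ has at least two agents. A *link-module* is a nonempty set $X$ such that each outside agent is linked to all or none of $X$. *Twins* are agents with the same closed neighbourhood in the link graph.

*Step 1: removing twins.* Let $X$ be a proper link-module. Let $Y$ consist of the outside agents linked to $X$, and $Z$ of the other outside agents. The $0$-graph is connected, so $Z\ne\varnothing$. The link graph is connected, so some $y\in Y$ has a link to $Z$. By (†), $y$ sees $X$ in one sign. Hence $X$ is cc and consists of twins.

Now let $X$ be a whole twin class, and let $Y'$ consist of the members of $Y$ that see $X$ in both signs. By (†), they have no links to $Z$ and are linked to all of $Y\setminus Y'$. So $X\cup Y'$ is a proper link-module, which forces $Y'=\varnothing$.

Thus twin classes are cc modules. By Lemmas 2 and 3 we may pass to their quotient. So assume that all proper link-modules are singletons. A finite network imitates itself, so assume also that $M$ is infinite.

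*Step 2: two excluded configurations.* Fix a $\sigma$-link $uv$. Let $Y_u$ consist of the agents joined to $u$ by $\sigma$ and to $v$ by $\bar\sigma$, and define $Y_v$ symmetrically. Call a link *regular* if it is a $\sigma$-link inside $Y_u$ or $Y_v$, or a $\bar\sigma$-link between them.

Let $ab$ be regular, and let $b'$ be linked to $a$ and a stranger to $b$. We claim that $ab'$ is regular. By symmetry assume $a\in Y_u$. Repeated use of (†) gives the following, in order.

- If $b\in Y_u$, then $c(a,b')=\bar\sigma$. So $b'$ is linked to $v$, with sign $\sigma$. So $b'$ is linked to $u$, with sign $\bar\sigma$.
- If $b\in Y_v$, then $c(a,b')=\sigma$. So $b'$ is linked to $u$, with sign $\sigma$. So $b'$ is linked to $v$, with sign $\bar\sigma$.

This proves the claim. Hence a component of the graph of regular links is a link-module that misses $u$. So there are no regular links.

It follows that no four pairwise linked agents have as their $\sigma$-graph either a triangle with a pendant edge or a path of length three. In the first case take the pendant edge as $uv$, and in the second take the middle edge.

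*Step 3: the components of each sign.* The $\sigma$-graph has no induced triangle with a pendant edge, since (†) would make its four agents pairwise linked.

Nor does it have triangles $abx$ and $aby$ with $x\neq y$ and $c(x,y)\ne\sigma$. In that case $c(x,y)=\bar\sigma$. Since $x,y$ are not twins, we may assume that some $z$ is linked to $x$ and a stranger to $y$. By (†), $c(z,x)=\sigma$, and then $c(z,a)=c(z,b)=\bar\sigma$. This gives the configuration just excluded.

So no outside agent has a $\sigma$-link to a maximal $\sigma$-clique of size at least three. Every $\sigma$-component containing a $\sigma$-triangle is therefore a $\sigma$-clique.

Call a $\sigma$-component that is not a $\sigma$-clique a *ladder*. In a ladder, the ends of a $\sigma$-walk of even length are equal or $\bar\sigma$-linked. This is clear for length two. For the induction step, let $x$ be $\bar\sigma$-linked to $y$, and let $y,w,y'$ be a $\sigma$-path with $y'\ne x$. Then $x$ and $y'$ are linked by (†). If the sign were $\sigma$, the path $y,w,y',x$ would contradict Step 2. Hence the $\sigma$-graph of a ladder is bipartite, and its sides $X,Y$ are $\bar\sigma$-cliques.

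One side, say $Y$, has at least two agents. Let $K$ be its $\bar\sigma$-component. Suppose $K$ were a ladder. Its sides would be $\sigma$-cliques meeting $Y$, so $K\subseteq X\cup Y$. Also $|Y|=2<|K|$, so $K$ would meet $X$, and hence $K=X\cup Y$ and $|X|\le2$. This finite set would be a connected component of $M$, which is impossible.

So $K$ is a $\bar\sigma$-clique, and it misses $X$. If $|X|=1$, then $Y$ would be a link-module. Therefore $|X|\ge2$, and the same argument applies to $X$. We conclude that every ladder is a double clique whose sides lie in two different $\bar\sigma$-components, both of which are $\bar\sigma$-cliques. In particular, ladders are pairwise disjoint.

*Step 4: unravelling.* Apply Lemma 7 to every ladder. No outside agent is linked to both sides of a ladder, so the result $M'$ is an $F$-network. No remaining view shrinks, so $M'$ imitates $M$.

Call what remains of a $\sigma$-component a *$\sigma$-cell*. The *blocks* are the remaining sides of ladders and the singletons outside ladders. Each block lies in one cell of each sign. Each cell is a union of blocks, and the $\bar\sigma$-links of a $\sigma$-cell lie inside blocks.

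For a block $B$ in a cell $C$, choose a union of blocks $C_B$ of bounded size with $B\subseteq C_B\subseteq C$. Take all of $C$ if it comes from a ladder. Otherwise include at least two agents of each label of $C$, where there are two.

Start with a copy of any block. Whenever a copy of a block $B$ lacks a copy of one of its cells $C$, glue on a fresh copy of $M'[C_B]$ along $B$. Agents sharing no copy are strangers. The resulting network has finite treewidth and satisfies (I2) and (I3).

All $\sigma$-links at an agent lie in the copy of its $\sigma$-cell. So a triangle with two links of the same sign occurs in $M'$, and the only other connected triad is ⟨+−0⟩. Carrying this out once for each label gives the imitation. ∎

**Lemma 9.** *If the $0$-graph of $M$ is disconnected, then $M$ has a finite imitation.*

*Proof.* Call a $0$-component *large* if it is not a singleton. By Lemma 2 assume that there is a large one. An agent outside a large component $D$ is linked to all of $D$, and it sees the ends of each $0$-pair in opposite signs. So $D$ splits into two cc *sides* $D^0,D^1$, which every outside agent sees in opposite signs. For singletons put $D^1=\varnothing$. For distinct components there is then a sign $s(D,E)$ with
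$$c(x,y)=(-1)^{i+j}s(D,E)\qquad(x\in D^i,\ y\in E^j).\tag{2}$$
Add to the label of each agent the index of its side.

*Inside a large component.* Reverse the signs of all links between $D^0$ and $D^1$. By (†), the result has no ⟨+−0⟩. No $0$-pair can leave a module of this network that meets both sides, so such a module is all of $D$. Hence each chain of proper modules stays within one side, and Lemma 4 gives a Gallai partition.

Its quotient uses $0$, and so at most one sign. Undo the reversal. The parts are cc modules of $M[D]$, and their quotient is a double clique. Lemma 7 and the construction of Lemma 3 give a finite imitation of $M[D]$ whose sides are cc.

*Between components.* Let $Q$ be the cc network of $0$-components with signs $s$, labelled by their sets of profiles. For each label fix an imitation as above, using a singleton for a singleton. Suppose a finite cc network $Q'$ satisfies (I1)–(I3) with respect to $Q$. Replace its vertices by the chosen networks and join them according to (2).

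The result satisfies (I1)–(I3) with respect to $M$, since labels determine sides. Consider a triangle with exactly two agents in one copy. If these are strangers, its triad is ⟨+−0⟩. If they are linked, its triad occurs in $M$, by (I1) and (I2). So only triangles meeting three copies need attention, and these are $0$-free. If $F$ contains no $0$-free triad, take $Q'$ from Lemma 2.

Suppose $F$ does contain a $0$-free triad. By (2), all triangles meeting three given components have the same product of signs. If two of the components are large, both triads with that product occur. So the product has the same value $\varepsilon$ for all triples with two large members.

Fix a large component $D_*$ and give it a label of its own. Add $s(D_*,E)$ to the label of every other component $E$. For large $D\ne D_*$ and $E\ne D,D_*$ we have
$$s(D,E)=\varepsilon\,s(D_*,D)\,s(D_*,E).$$
Thus the labels determine the sign of every pair with a large member.

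Form $Q'$ by keeping two large components of each label and applying Lemma 2 to the subnetwork of singletons, if there are any. Join these as the labels dictate. Conditions (I1)–(I3) hold. Each triangle of $Q'$ with a large member has a copy in $Q$ with the same labels, and each triad of three singletons occurs in $M$. So the expanded network avoids $F$. ∎

*Proof of Proposition 3.* Treat each connected component by Lemma 8 or Lemma 9. ∎

This completes the proofs of Theorems 3 and 1. The classification can also be stated without mentioning triads.

**Corollary 1.** *Let a class of networks be defined by $\forall x\forall y\forall z\,\psi$, where $\psi$ is quantifier-free in $R^+$, $R^-$ and equality, and consider validity in the language of Section 2.1.*

1. *If the class is closed under disjoint unions, validity is undecidable iff it is one of the two exceptional classes.*
2. *If all its members are cc, validity is decidable.*

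*Proof.* Membership depends only on the colours and triads that occur. If the class uses at most two colours, Lemmas 1 and 2 give the finite model property, and hence decidability. This covers (2). If it uses all three colours and is closed under disjoint unions, it allows every triad that is not connected, and Theorem 1 applies. ∎

## 6 Concluding Remarks

We have determined which connected triadic laws admit a decision procedure for static PNL without nominals. For 126 of the 128 combinations, a complete proof search can be paired with a search for tree-like countermodels, and one of the two always stops. For triadic closure alone, and for its mirror image, no decision procedure exists. Classes defined by basic modal axioms are closed under disjoint unions, so Corollary 1 covers every such class that also has a universal three-variable definition.

Our procedure gives no complexity bound. For finite networks, Proposition 1 and Lemma 2 give decidability when ⟨+−0⟩ is forbidden or the networks are cc, and Theorem 2 gives undecidability in the two exceptional cases. We have not classified finite validity in the remaining cases. Nor have we treated nominals, arbitrary laws about triads that are not connected, or the asymmetric relations proposed in [10].

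## References

1. R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66, 1966.
2. P. Blackburn, J. Seligman. Hybrid languages. *J. Logic Lang. Inf.* 4, 1995.
3. J. Bok, S. Guzmán-Pro, C. Hernández-Cruz, N. Jedličková. On the expressive power of 2-edge-colourings of graphs. arXiv:2503.07409, 2025.
4. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
5. D. Cartwright, F. Harary. Structural balance: a generalization of Heider's theory. *Psychological Review* 63, 1956.
6. M. Chudnovsky, P. Seymour. The structure of claw-free graphs. *Surveys in Combinatorics*, 2005.
7. V. Chvátal, N. Sbihi. Recognizing claw-free perfect graphs. *J. Combin. Theory B* 44, 1988.
8. B. Courcelle. The monadic second-order logic of graphs, II: infinite graphs of bounded width. *Math. Systems Theory* 21, 1989.
9. J. A. Davis. Clustering and structural balance in graphs. *Human Relations* 20, 1967.
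10. R. Freiman, C. Olarte, E. Pimentel, C. G. Fermüller. Reasoning about group polarization: from semantic games to sequent systems. arXiv:2405.01322, 2024.
11. T. Gallai. Transitiv orientierbare Graphen. *Acta Math. Acad. Sci. Hungar.* 18, 1967.
12. E. Grädel, P. Kolaitis, M. Vardi. On the decision problem for two-variable first-order logic. *Bull. Symb. Logic* 3, 1997.
13. M. Granovetter. The strength of weak ties. *Amer. J. Sociology* 78, 1973.
14. Y. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13, 1972.
15. A. Gyárfás, G. Simonyi. Edge colorings of complete graphs without tricolored triangles. *J. Graph Theory* 46, 2004.
16. E. Hemaspaandra. The price of universality. *Notre Dame J. Formal Logic* 37, 1996.
17. J.-B. Joinet, C. Olarte. Collusion relations and their applications to balance theory. arXiv:2605.01843, 2026.
18. E. Kieroński, J. Michaliszyn, J. Otop. Modal logics definable by universal three-variable formulas. *FSTTCS*, 2011.
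19. X. Li, J. Ma, Y. Shi, J. Yue. A Turán-type problem on distance two. arXiv:1312.1013, 2013.
20. F. Maffray, B. Reed. A description of claw-free perfect graphs. *J. Combin. Theory B* 75, 1999.
21. J. Michaliszyn. Elementary multimodal logics. arXiv:1809.03254, 2018.
22. J. Michaliszyn. Decidability of elementary modal logics is undecidable. arXiv:2611.11199, 2026.
23. J. Michaliszyn, J. Otop. Decidable elementary modal logics. *LICS*, 2012.
24. S. Olariu. Paw-free graphs. *Inform. Process. Lett.* 28, 1988.
25. M. Y. Pedersen, S. Smets, T. Ågotnes. Analyzing echo chambers: a logic of strong and weak ties. *LORI*, 2019.
26. M. Y. Pedersen, S. Smets, T. Ågotnes. Modal logics and group polarization. *J. Logic Comput.* 31, 2021.
27. Z. Xiong, T. Ågotnes. On the logic of balance in social networks. *J. Logic Lang. Inf.* 29, 2020.

## A Deferred Proofs

**Lemma 2.** *A labelled $F$-network $M$ using at most two of the three colours has a finite imitation whose colours and triads all occur in $M$.*

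*Proof.* We construct a finite network satisfying (I1)–(I3) with no new colours or triads. Renaming $0$ as an unused sign only strengthens these requirements, so assume that $M$ is cc.

Suppose ⟨++−⟩ does not occur. Then $M$ consists of positive cliques joined negatively. For each set of labels, keep two cliques having exactly that set. In each of them keep two agents of each label. This induced subnetwork preserves all labels and the views of its agents. The case where ⟨+−−⟩ does not occur is symmetric. If neither ⟨+++⟩ nor ⟨−−−⟩ occurs, then $M$ is finite by Ramsey's theorem.

By symmetry we may now assume that ⟨++−⟩, ⟨+−−⟩ and ⟨−−−⟩ all occur. Let $K$ be the finite set of agents whose label is carried by at most two agents. The *kind* of an agent outside $K$ is its profile together with its signs towards the members of $K$. Choose a set $S$ with one representative of each kind.

The network $N$ has agents $K\cup(S\times\mathbb Z_4)$. It agrees with $M$ on $K$, and $(a,i)$ has the label of $a$ and the signs of $a$ towards $K$. Distinct agents $(a,i),(b,j)$ are friends if either:

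- (α) $M$ has no negative link with end labels $\lambda(a),\lambda(b)$; or
- (β) $i-j$ is odd and $M$ has a positive link between agents of the kinds of $a$ and $b$.

Otherwise they are enemies. Conditions (I1) and (I2) are immediate, and agents of $K$ keep their views. If $a$ has a friend of the kind of $b\in S$, then $(a,i)$ has the friend $(b,i+1)$. If $a$ has an enemy of that kind, then $(a,i)$ has the enemy $(b,i+2)$. So (I3) holds.

Suppose $M$ has no ⟨+++⟩. Then (α) can hold only for distinct labels, since each label outside $K$ has at least three agents. A positive triangle of $N$ meeting $K$ would give one in $M$, because kinds record the signs towards $K$.

In a positive triangle outside $K$, two agents have indices of equal parity. They are friends by (α), with labels $s\ne t$. The representative of the third agent has friends labelled $s$ and $t$ in $M$, by (α) or because its kind determines its view. These two are friends of each other by (α), again giving a positive triangle in $M$. Hence $N$ has no ⟨+++⟩. ∎

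**Lemma 4.** *Let $M$ have at least two agents and no ⟨+−0⟩. If every chain of proper modules has proper union, then $M$ has a Gallai partition.*

*Proof.* By Zorn's lemma every agent lies in a maximal proper module. Suppose two distinct ones, $X$ and $Y$, intersect. Then they cover $M$. Fix $y\in Y\setminus X$. Each $x\in X\setminus Y$ sees $Y$ in the colour $c(x,y)$, which does not depend on $x$. So $\{X\setminus Y,Y\}$ is a Gallai partition.

Otherwise the maximal proper modules partition $M$, and all proper modules of their quotient $Q$ are singletons. Suppose $Q$ has pairs $e_+,e_-,e_0$ of all three colours.

Starting from one of these pairs, repeatedly add a vertex that sees the current set in two colours. The vertices reachable in finitely many additions form a module, which must be all of $Q$. So for each of the three pairs, some finite sequence of additions reaches both other pairs. Let $D$ be the finite union of the three resulting sets.

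A module of $Q[D]$ containing one of the three pairs contains all three, and hence all of $D$. Therefore none of them lies within a part of a Gallai partition of $Q[D]$. The quotient of that partition would use three colours, a contradiction. So $Q$ uses at most two colours. ∎
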